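# The seminar problem with its noiseless drift: diffraction at grazing rays and an anomalous quorum law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Mean Field Game known as the "seminar problem", the optimal drift tends at weak noise $\sigma$ to a piecewise linear field, whose rays form a fan focused on the start of the seminar. We ask whether the Fokker-Planck equation with this noiseless drift gives the right probability of being late, and show that it does not, even at leading order. That probability converges, at the exact uniform rate $\sigma^\nu$, to a law which differs from the true one at all but finitely many points of the fan and has a singularity of exponent $\nu$ at both edges. Here $\nu=0.3454\ldots$ is the ground state energy of a harmonic oscillator with a step. The same oscillator gives the Green function along the grazing rays, where the WKB prefactor breaks down. For any initial density with compact support away from the door, the predicted starting time is too late when the quorum is high enough, and too early when it is low enough.

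## I. Introduction

A Mean Field Game couples the diffusion of a density of agents $m(t,x)$ to the optimisation problem that fixes their drift. In the seminar problem of Guéant, Lasry and Lions [1], as formulated in [2], agents walk along a corridor $x<0$ towards a door at $x=0$, and the system reads

$$\partial_t m+\partial_x(am)-\frac{\sigma^2}{2}\partial_{xx}m=0,\qquad m(t,0)=0, \tag{1}$$

$$\partial_t u-\frac12(\partial_xu)^2+\frac{\sigma^2}{2}\partial_{xx}u=0,\qquad u(t,0)=c(t), \tag{2}$$

with $a=-\partial_xu$. We take the official starting time to be $0$. The cost $c(t)$ of arriving at time $t$ then has slope $a_2^2/2$ before the effective starting time $T$ and slope $a_0^2/2$ after it, with $0<a_2<a_0$. Let $\rho_\sigma(x_0,T)$ be the probability that an agent leaving $x_0$ at time $0$ is *late*, that is, still in the corridor at time $T$. For an initial density $m_0$ and a quorum $\theta\in(0,1)$, the time $T$ is fixed by

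$$\int\rho_\sigma(x_0,T)\,m_0(dx_0)=1-\theta. \tag{3}$$

A natural way to approach weak noise is to solve Eq. (2) at $\sigma=0$ and keep the noise in Eq. (1) only. This gives the *noiseless drift*

$$a(t,x)=\kappa\Big(\frac{-x}{T-t}\Big),\qquad \kappa(y)=\min\big(\max(y,a_2),a_0\big). \tag{4}$$

We call the region $a_2\le -x/(T-t)\le a_0$ the *fan*. All its rays reach the door exactly at time $T$, so that the noise alone decides who is late.

Bonnemain and Ullmo [3] built the WKB solution of Eq. (1) for the drift (4), as a first step towards a ray theory of the game, and found it to agree well with numerics at times $t<T$. They observed that their prefactor diverges for rays running along an edge of the fan, and left this diffraction problem aside. They did not consider the quorum condition.

We ask here whether Eqs. (1) and (4) predict correctly when the seminar starts. The correct answer is known from the exact solution of Swiecicki, Gobron and Ullmo [2, Eq. (44)]. Marking with a star the quantities computed with the true optimal drift, and writing $v=|x_0|/T$, it is

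$$\lim_{\sigma\to0}\rho^*_\sigma(x_0,T)=F^*(v)=\frac{\kappa(v)^2-a_2^2}{a_0^2-a_2^2}. \tag{5}$$

Since the optimal drift tends to (4), one might expect the same limit for the noiseless drift. We prove that the limit is a different function $F$, and that the difference can be read from the diffraction problem. At an edge of the fan $F^*$ varies linearly, whereas $F$ varies as the distance to the edge raised to the power $\nu$, the unique root in $(0,1)$ of

$$\nu\,\Gamma\Big(\frac{1-\nu}{2}\Big)^2=2\,\Gamma\Big(1-\frac\nu2\Big)^2,\qquad \nu=0.3454\ldots \tag{6}$$

Singular weak noise prefactors have been studied in other settings, such as caustics [4] and discontinuous drifts [5]. The idea of reading an exponent from an oscillator in logarithmic time goes back at least to Breiman's work on square-root boundaries [6], and the same change of time is used in [7] for self-similar drifts. The spectrum of the oscillator that we meet was computed by Nasuda and Sawado [8], so the number (6) is not itself new. To our knowledge, neither its role in a fan nor the law $F$ has been described before.

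Section II states the main results. Section III proves them, and extends them to other arrival costs and to expanding fans. Section IV draws the consequences for the starting time, and Section V concludes. Two computations are placed in Appendices A and B.

## II. Weak noise solution at the edges of the fan

From now on, unstarred quantities refer to the drift (4). We write $\Delta=a_0-a_2$ and $\ell=\min(a_2,\Delta)$.

### A. Ray coordinates

An agent obeys $dX=a(t,X)dt+\sigma dW$. In the variables

$$y=\frac{-x}{T-t},\qquad \tau=\frac{\sigma^2}{T-t}, \tag{7}$$

her motion becomes

$$dY=\frac{Y-\kappa(Y)}{\tau}\,d\tau+dB, \tag{8}$$

where $B$ is a standard Brownian motion in the time $\tau$. Let $R(\tau,y)$ be the probability that $Y$, started from $y>0$ at time $\tau$, never reaches $0$. Then

$$\rho_\sigma(x_0,T)=R\big(\sigma^2/T,\,|x_0|/T\big). \tag{9}$$

The noise strength only sets the initial time. However small it is, the agents of the fan still go through times $\tau$ of order one, at which there is no small parameter.

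We label the edges by $i=0,2$ and measure the position from an edge towards the interior of the fan, with $\xi=y-a_2$ for $i=2$ and $\xi=a_0-y$ for $i=0$. The probabilities of the *exceptional outcome*, which is to be late from the near edge or on time from the far one, are

$$U_2(\tau,\xi)=R(\tau,a_2+\xi),\qquad U_0(\tau,\xi)=1-R(\tau,a_0-\xi). \tag{10}$$

For both edges, and as long as $\xi\le\Delta$, Eq. (8) reads (up to the sign of $B$)

$$d\xi=\frac{\min(\xi,0)}{\tau}\,d\tau+dB. \tag{11}$$

### B. Grazing rays

The edges are governed by the operator

$$H=-\frac{d^2}{dz^2}+\frac{z^2}{4}-\frac12\operatorname{sgn}z\qquad\text{on }L^2(\mathbb R). \tag{12}$$

Let $\nu_0<\nu_1<\cdots$ be its eigenvalues and $\psi_n$ its real normalised eigenfunctions. Appendix A shows that $\nu_0=\nu$. The operator is the case $a=2$ of [8], with $\nu_n=1+E_n/2$, and Table 1 there gives $\nu_0\simeq0.3455$, $\nu_1\simeq1.5486$ and $\nu_2\simeq2.4686$.

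**Theorem 1.** *Let $0<t<T$. Suppose that the coordinates $\xi_0$ of $(0,x_0)$ and $\xi$ of $(t,x)$, taken from the same edge, lie in $[-\ell/2,\ell/2]$. Put $z_0=\xi_0\sqrt T/\sigma$ and $z=\xi\sqrt{T-t}/\sigma$. The Green function of Eqs. (1) and (4) is*

$$G(t,x|x_0)=\frac{1+\delta}{\sigma\sqrt{T-t}}\;e^{(z_0|z_0|-z|z|)/4}\sum_{n\ge0}\Big(1-\frac tT\Big)^{\nu_n/2}\psi_n(z_0)\psi_n(z), \tag{13}$$

*where $|\delta|\le2\sqrt{T/(T-t)}\,\exp[-\ell^2(T-t)/2\sigma^2]$.*

The grazing ray corresponds to $z_0=z=0$, and its amplitude is finite. If $\sigma\to0$ first and then $t\to T$, it grows as $(T-t)^{-(1-\nu)/2}$, to be compared with $(T-t)^{-1/2}$ on a ray inside the fan.

### C. The probability of being late

With $D_\nu$ the parabolic cylinder function, define

$$f(z)=\begin{cases}e^{z^2/4}D_\nu(z),&z\ge0,\\ \sqrt\nu\,e^{-z^2/4}D_{\nu-1}(-z),&z\le0,\end{cases}\qquad h(\tau,\xi)=\tau^{\nu/2}f\big(\xi/\sqrt\tau\big). \tag{14}$$

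**Theorem 2.** *There are constants $C_0,C_2\in(0,\Delta^{-\nu}]$, depending only on $a_0$ and $a_2$, such that*

$$U_i(\tau,\xi)\sim C_i\,h(\tau,\xi)\qquad\text{as }(\tau,\xi)\to(0,0),\ \tau>0, \tag{15}$$

*with no restriction on the ratio $\xi/\sqrt\tau$.*

For an agent starting on an edge, the exceptional outcome thus has a probability of order $\sigma^\nu$. With the optimal drift this probability is of order $\sigma$ (Appendix B).

**Theorem 3.** *There is a continuous function $F$, depending only on $a_0$ and $a_2$, with the following properties.*

*(i) $F=0$ on $(0,a_2]$ and $F=1$ on $[a_0,\infty)$. On $(a_2,a_0)$ it is real analytic and strictly increasing.*

*(ii) As $\sigma^2/T\to0$,*

$$\sup_{x_0<0}\big|\rho_\sigma(x_0,T)-F(|x_0|/T)\big|\sim\max(C_0,C_2)\,f(0)\,\Big(\frac{\sigma^2}{T}\Big)^{\nu/2}. \tag{16}$$

*(iii) For small enough $\xi>0$ there are absolutely convergent expansions*

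$$F(a_2+\xi)=\sum_{n\ge0}C_{2,n}\,\xi^{\nu_n},\qquad 1-F(a_0-\xi)=\sum_{n\ge0}C_{0,n}\,\xi^{\nu_n}, \tag{17}$$

*whose leading coefficients are $C_{i,0}=C_i>0$.*

## III. Derivation and generalisation

We use the following standard facts. The drift (4) is bounded, so the law on $[0,T]$ of the unabsorbed path is equivalent to that of a Brownian motion. Hence $0<R<1$, and $X_T\ne0$ almost surely. A late agent therefore has $Y\to+\infty$, while for an agent who is on time $Y$ reaches $0$. It follows that *the exceptional outcome almost surely requires reaching the opposite edge $\xi=\Delta$*.

Solutions driven by the same noise stay ordered, so $R$ is nondecreasing in $y$. The drift in Eq. (8) is locally Lipschitz, so $R$ is a classical solution of the corresponding backward equation for $\tau>0$, $y>0$. The letter $C$ denotes constants that may change from line to line.

### A. The Green function

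Any locally Lipschitz solution of $\partial_ta+a\partial_xa=0$, such as (4), can be written $a=-\partial_xu$ with $\partial_tu=a^2/2$. Itô's formula holds for functions with locally Lipschitz gradient [9, Sec. 2.10], and gives

$$a\,dX-\tfrac12a^2dt=-du-\tfrac{\sigma^2}{2}\,\partial_xa\,dt.$$

By Girsanov's theorem, between a time $t_1$ and a stopping time $t_2<T$, the law of the agent has the density

$$\exp\Big[-\frac{u(t_2,X_{t_2})-u(t_1,X_{t_1})}{\sigma^2}-\frac12\int_{t_1}^{t_2}\partial_xa(t,X_t)\,dt\Big] \tag{18}$$

with respect to free Brownian motion of variance $\sigma^2$. Writing $G_{\rm free}$ for the free heat kernel, we obtain

$$G=G_{\rm free}\,e^{-[u(t,x)-u(0,x_0)]/\sigma^2}\;\mathbb E\Big[\mathbf 1_{\text{not absorbed}}\exp\Big(\frac12\int_0^t\frac{\mathbf 1_{\rm fan}(t',X_{t'})}{T-t'}\,dt'\Big)\Big], \tag{19}$$

where the average is over the Brownian bridge from $(0,x_0)$ to $(t,x)$.

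Let $G_{\rm edge}$ be the Green function of the model in which Eq. (11) holds on the whole line, without absorption. It has a representation of the form (19), with the same factor in front of the average. Both weights in the averages lie between $0$ and $\sqrt{T/(T-t)}$, the weight for $G_{\rm edge}$ is at least $1$, and the two agree on paths that stay in $|\xi|<\ell$.

In the coordinates $(\tau,\xi)$ the bridge is again a Brownian bridge, of duration less than $\tau=\sigma^2/(T-t)$. It deviates from its mean by $\ell/2$ with probability at most $2e^{-\ell^2/2\tau}$. Hence $G=(1+\delta)G_{\rm edge}$, with $\delta$ bounded as stated.

In the variables $z=\xi/\sqrt\tau$ and $s=\log\tau$, Eq. (11) has the time-independent generator

$$\tfrac12\big(\partial_z^2-|z|\partial_z\big)=-\tfrac12\,e^{z|z|/4}\,H\,e^{-z|z|/4}. \tag{20}$$

Expanding its transition density over the duration $\log[T/(T-t)]$, and using $|dz/dx|=1/(\sigma\sqrt{T-t})$, gives Eq. (13). This proves Theorem 1. ∎

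### B. The neighbourhood of an edge

Appendix A shows that $f$ is positive and $C^2$, and that

$$f''-|z|f'+\nu f=0,\qquad 0\le f(z)-z_+^\nu\le f(0),\qquad 0<b(z)\le1, \tag{21}$$

where $z_+=\max(z,0)$ and $b(z)=\min(z,0)+f'(z)/f(z)$.

The first relation says that $h$ solves the backward equation of (11). It is therefore a positive local martingale along that process. The second gives $h(\tau,\Delta)\ge\Delta^\nu$. Optional stopping then yields, for $|\xi|<\ell$ and all $\tau>0$,

$$U_i(\tau,\xi)\le\mathbb P_{\tau,\xi}(\text{the process reaches }\Delta)\le\Delta^{-\nu}h(\tau,\xi). \tag{22}$$

Thus $Q=U_i/h$ takes its values in $(0,\Delta^{-\nu}]$. In the strip $|\xi|<\ell$ it solves the backward equation of the Doob transformed process

$$d\hat\xi=\tau^{-1/2}\,b\big(\hat\xi/\sqrt\tau\big)\,d\tau+dB. \tag{23}$$

By the third relation in (21), *the drift accumulated by $\hat\xi$ up to time $\tau$ is at most $2\sqrt\tau$*, wherever and whenever it starts. This allows us to apply the usual coupling proof of Hölder regularity right up to the singular point $(0,0)$.

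Let $\Omega_r=(0,r^2]\times[-r,r]$, with $22r<\ell$. Start two independent copies of (23) from any two points of $\Omega_r$, and consider the following event for their Brownian motions.

- Up to time $r^2$, each stays within $r$ of its initial value.
- During $[r^2,4r^2]$, the increment of the second stays in $[-r,r]$.
- During $[r^2,4r^2]$, the increment of the first visits both $14r$ and $-14r$ without leaving $[-15r,15r]$.

By scaling, this event has probability at least $p$, for an absolute constant $p>0$. When it occurs, the second copy stays in $[-7r,7r]$. The first stays in $[-21r,21r]$ and reaches both $8r$ and $-8r$ during $[r^2,4r^2]$. The two copies therefore meet before leaving $\Omega_{22r}$.

Let them move together after they meet, and stop each at its exit from $\Omega_{22r}$. Since $Q$ is a bounded martingale along each of them,

$$\operatorname{osc}_{\Omega_r}Q\le(1-p)\operatorname{osc}_{\Omega_{22r}}Q. \tag{24}$$

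Iterating shows that $Q$ has a limit $C_i\le\Delta^{-\nu}$ at $(0,0)$.

To see that the limit is positive, fix $r$ as above. From any point of $\Omega_r$, the process (23) stays in $[-4r,4r]$ until time $r^2$ with probability at least $p$. Hence $Q\ge p\min_{|\xi|\le4r}Q(r^2,\xi)>0$ throughout $\Omega_r$. This proves Theorem 2. ∎

### C. The limit law

Inside the fan $Y$ is a Brownian motion. If $\zeta$ is the exit time of $v+B$ from $(a_2,a_0)$, with $B_0=0$, then

$$R(\tau,v)=\mathbb E\,R(\tau+\zeta,\,v+B_\zeta). \tag{25}$$

The boundary values are $\epsilon_2$ and $1-\epsilon_0$, where $\epsilon_i(\tau)=U_i(\tau,0)\sim C_if(0)\tau^{\nu/2}$. Extend $\epsilon_i$ by zero to $\tau\le0$. The right-hand side of Eq. (25) then defines a bounded continuous function on $\mathbb R\times[a_2,a_0]$, which solves the backward heat equation in the interior.

Let $F$ be its value at $\tau=0$, extended by $0$ and $1$ outside the fan. Solutions of the heat equation are analytic in the space variable, so $F$ is analytic on $(a_2,a_0)$. It is nondecreasing, as a limit of nondecreasing functions, and it is not constant. It is therefore strictly increasing there, which proves (i).

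For (ii) we show that

$$\sup_{\tau'\ge0}|\epsilon_i(\tau'+\tau)-\epsilon_i(\tau')|\le\big(C_if(0)+o(1)\big)\tau^{\nu/2}\qquad(\tau\to0). \tag{26}$$

For $\tau'\le\ell^2/4$, Eq. (22) gives $U_i\le C\tau'^{\nu/2}$ on $[\tau'/2,2\tau']\times[-\sqrt{\tau'},\sqrt{\tau'}]$. The backward equation of (11) is invariant under diffusive scaling, so the interior Schauder estimate [10, Ch. 3] gives $|\epsilon_i'(\tau')|\le C\tau'^{\nu/2-1}$. For larger $\tau'$, the same estimate on boxes of fixed size gives $|\epsilon_i'|\le C$.

It follows that, for a fixed $A$ and small $\tau$, the increments in (26) with $\tau'\ge A\tau$ are at most $CA^{\nu/2-1}\tau^{\nu/2}$. We choose $A$ so that $CA^{\nu/2-1}\le C_if(0)$. For $\tau'\le A\tau$, the bound follows from the asymptotic form of $\epsilon_i$ and the subadditivity of $\tau\mapsto\tau^{\nu/2}$.

Eqs. (25) and (26) give the upper bound in (16) inside the fan. Outside the fan, monotonicity gives $|R(\tau,v)-F(v)|\le\epsilon_i(\tau)$, with equality on the edges. This proves (ii). Letting $\tau\to0$ in Theorem 2 also shows that

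$$F(a_2+\xi)\sim C_2\,\xi^\nu,\qquad 1-F(a_0-\xi)\sim C_0\,\xi^\nu\qquad(\xi\downarrow0). \tag{27}$$

### D. The series at the edges

In the variables $(s,z)$, the process (23) has generator $\frac12\partial_z^2+(\psi_0'/\psi_0)\partial_z$. Its semigroup is

$$\Pi_s=\psi_0^{-1}e^{-s(H-\nu)/2}\psi_0.$$

It is self-adjoint on $L^2(\psi_0^2dz)$, with orthonormal eigenfunctions $\varphi_n=\psi_n/\psi_0$. For $z>0$, $\psi_n$ is a multiple of $D_{\nu_n}$. Hence $\varphi_n(z)\sim\lambda_nz^{\nu_n-\nu}$ as $z\to+\infty$, for some constants $\lambda_n$.

Let $\tau_k=e^{-k}$. Set $q_k(z)=Q(\tau_k,z\sqrt{\tau_k})$ if $|z|\sqrt{\tau_k}<\ell$, and $q_k(z)=0$ otherwise. Define $g_0=q_0$ and $g_k=q_k-\Pi_1q_{k-1}$ for $k\ge1$, so that $|g_k|\le\Delta^{-\nu}$.

When $|z|\sqrt{\tau_k}\le\ell/4$, the martingale property bounds $|g_k(z)|$ by $\Delta^{-\nu}$ times the probability that $|\hat\xi|$ reaches $\ell/2$ before time $\tau_{k-1}$. By the bound on the accumulated drift, this probability is exponentially small in $1/\tau_k$. So is the $\psi_0^2$-measure of the remaining values of $z$. Thus, for some $\gamma>0$,

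$$\|g_k\|_{L^2(\psi_0^2)}\le Ce^{-\gamma/\tau_k}. \tag{28}$$

Fix $0<\xi<\min(\ell/4,\sqrt\gamma)$ and put $z_k=\xi/\sqrt{\tau_k}$. Since $q_N=\sum_{k\le N}\Pi_{N-k}g_k$, we have

$$Q(\tau_N,\xi)=g_N(z_N)+\sum_{k<N}\sum_{n\ge0}\langle g_k,\varphi_n\rangle A_n^{N,k},\qquad A_n^{N,k}=e^{-(\nu_n-\nu)(N-k)/2}\varphi_n(z_N). \tag{29}$$

As $N\to\infty$, $g_N(z_N)\to0$ and $A_n^{N,k}\to\lambda_nz_k^{\nu_n-\nu}$.

The potential in $H$ is at least $z^2/4-1/2$. The Feynman-Kac and Mehler formulas therefore bound the kernel of $e^{-sH}$, for $s\ge1$, by

$$e^{-sH}(z,z)\le\frac{\exp[-\frac12z^2\tanh(s/2)]}{\sqrt{2\pi(1-e^{-2s})}}\le C\exp\big(-z^2/2+z^2e^{-s}\big).$$

By (21), we also have $\psi_0(z)^2\ge C^{-1}z^{2\nu}e^{-z^2/2}$ for $z>0$. Taking $s=N-k$ gives

$$\sum_n\big(A_n^{N,k}\big)^2=\frac{e^{\nu s}\,e^{-sH}(z_N,z_N)}{\psi_0(z_N)^2}\le C\,z_k^{-2\nu}e^{\xi^2/\tau_k}. \tag{30}$$

For each $k$, the sequence $A^{N,k}$ thus converges weakly in the space of square-summable sequences, and its limit obeys the same bound. By Eqs. (28) and (30) and the Cauchy-Schwarz inequality, the sum over $n$ of the absolute values in (29) is at most $C\xi^{-\nu}e^{-\gamma/2\tau_k}$. This is summable in $k$. We may therefore pass to the limit and exchange the sums:

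$$\lim_{N\to\infty}Q(\tau_N,\xi)=\sum_{n\ge0}C_{i,n}\,\xi^{\nu_n-\nu},\qquad C_{i,n}=\lambda_n\sum_{k\ge0}\tau_k^{-(\nu_n-\nu)/2}\langle g_k,\varphi_n\rangle,$$

with absolute convergence. Since $h(\tau_N,\xi)\to\xi^\nu$, this is Eq. (17), and Eq. (27) identifies $C_{i,0}=C_i$. The proof of Theorem 3 is complete. ∎

### E. Other arrival costs

Neither $F$ nor the rate $\sigma^\nu$ depends on the drift being constant outside the fan.

**Theorem 4.** *Fix $T$. Let $\tilde a$ be a bounded, locally Lipschitz solution of $\partial_t\tilde a+\tilde a\partial_x\tilde a=0$ on $[0,T)\times(-\infty,0]$. Assume that $\tilde a=a$ in the fan and that $|\partial_x\tilde a|\le M$ outside it. Then the probability $\tilde\rho_\sigma$ of being late with the drift $\tilde a$ satisfies*

$$\sup_{x_0<0}|\tilde\rho_\sigma(x_0,T)-F(|x_0|/T)|=O(\sigma^\nu).$$

*For $x_0$ on either edge, all limit points as $\sigma\to0$ of $|\tilde\rho_\sigma-F|/|\rho_\sigma-F|$ lie in $[e^{-MT/2},e^{MT/2}]$.*

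This covers the noiseless drift of any convex arrival cost with one-sided slopes $a_2^2/2$ and $a_0^2/2$ at $T$, provided $c'$ is bounded, bounded away from zero, and Lipschitz on each side of $T$. Indeed, the ray arriving at time $t'\ne T$ has the constant speed $V(t')=\sqrt{2c'(t')}$, and along it $|\partial_x\tilde a|=V'/[V+(t'-t)V']\le V'/V$.

*Proof.* Start an agent in the fan at time $t_1$, and let $d_t$ be her distance to the fan at time $t$, in the variable $x$. Outside the fan, $a$ equals the velocity of the nearest edge. Itô's formula therefore gives $\mathbb E\,d_t^2\le\sigma^2(t-t_1)$ under the drift $a$. Since $|\tilde a-a|\le Md_t$, the relative entropy of the law of the absorbed path under $a$, with respect to its law under $\tilde a$, is at most $M^2(T-t_1)^2/4$. By Pinsker's inequality,

$$\text{the two probabilities of being late differ by at most }M(T-t_1). \tag{31}$$

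Now start on an edge at time $t_1$, and let $U$ and $\tilde U$ be the probabilities of the exceptional outcome for the two drifts. In both cases this outcome requires the event $\mathcal C$ that the agent reaches the opposite edge, at a first time $t_2<T$, without having been absorbed.

Apply Eq. (18) to both drifts. The two functions $u$ differ by a constant in the fan, so their contributions cancel on $\mathcal C$. The ratio of the two densities up to $t_2$ reduces to $\exp[-\frac12\int_{t_1}^{t_2}\partial_x(\tilde a-a)\,dt]$. Using the strong Markov property and Eq. (31) at time $t_2$, we get

$$|\tilde U-\omega U|\le Me^{MT/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}\,(T-t_2)\big]\quad\text{for some }\omega\text{ with }|\log\omega|\le M(T-t_1)/2. \tag{32}$$

By Eq. (22), $U\le\mathbb P(\mathcal C)\le C\sigma^\nu(T-t_1)^{-\nu/2}$. Hence $|\tilde U-U|\le C\sigma^\nu(T-t_1)^{1-\nu/2}\le C\sigma^\nu$, uniformly in $t_1$.

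An agent starting inside the fan has the same motion under both drifts until she meets an edge, which happens before $T$. Together with Eq. (16), this proves the first assertion in the fan. Monotonicity in $x_0$ extends it to the outside.

Finally, take $t_1=0$ and $0<\eta<T$. The drift in Eq. (11) is nonpositive, so $\mathbb P(t_2\le T-\eta)\le e^{-\Delta^2\eta/2\sigma^2}$. The right-hand side of (32) is thus at most $C\eta\sigma^\nu+o(\sigma^\nu)$. As $\eta$ is arbitrary and $U$ is of exact order $\sigma^\nu$, the second assertion follows. ∎

### F. Expanding fans

Remove the door, and let $R^\circ(\tau,y)$ be the probability that $X_T<0$, that is, that $Y\to+\infty$. The facts listed at the beginning of this section hold for $R^\circ$. Theorems 2 and 3 therefore hold for it with the same proofs, with a limit law $F^\circ$ and its own constants. Reversing time, this answers a selection problem for the centred rarefaction wave $\kappa(x/t)$ of the Burgers equation.

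**Theorem 5.** *Let $dZ=\kappa(Z/t)\,dt+\sigma dW$ on the real line, with $Z_0=0$, and fix $T>0$. As $\sigma\to0$, the distribution function of $Z_T/T$ converges to $F^\circ$, with a uniform error of exact order $\sigma^\nu$.*

*Proof.* For $0\le t<T$, consider the pathwise equation

$$X_t=X_0+\int_0^ta(t',X_{t'})\,dt'+\sigma(W_T-W_{T-t}).$$

The path $-Z_{T-t}$ is a solution, and it tends to $0$ as $t\to T$. The solution with $X_0=-vT$ is an unabsorbed agent, for which $X_T\ne0$ almost surely. Solutions stay ordered, so the events $\{Z_T\le vT\}$ and $\{X_T<0\}$ almost surely coincide. Thus $\mathbb P(Z_T/T\le v)=R^\circ(\sigma^2/T,v)$, and Theorem 3 applies. The values $v\le0$ are covered by monotonicity. ∎

For autonomous drifts, Bafico and Baldi [11] showed how vanishing noise can select the extremal trajectories. In the fan of the totally asymmetric exclusion process, a second class particle selects a ray uniformly [12]. Here the selected ray has a continuous law which gives mass of order $\xi^\nu$ to the $\xi$-neighbourhood of each edge.

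## IV. Application to the seminar problem

By Eqs. (5) and (27), there is $\eta\in(0,\Delta)$ such that

$$F>F^*\ \text{ on }(a_2,a_2+\eta],\qquad F<F^*\ \text{ on }[a_0-\eta,a_0). \tag{33}$$

Both functions are analytic on $(a_2,a_0)$, so *they agree at only finitely many points of the fan*. We now insert them in the quorum condition.

**Theorem 6.** *Let $m_0$ be a probability measure with compact support in $(-\infty,0)$, and let $0<\theta<1$. For small $\sigma$, Eq. (3) has solutions both for the noiseless and for the optimal drift. Let $T_\sigma$ and $T_\sigma^*$ be any such solutions.*

*(i) If $\theta$ is close enough to $1$, both converge as $\sigma\to0$, and $\lim T_\sigma>\lim T_\sigma^*$. If $\theta$ is close enough to $0$, both converge, and $\lim T_\sigma<\lim T^*_\sigma$.*

*(ii) If all agents start at distance $L$ from the door, then for every $\theta$*

$$T_\sigma\to\frac{L}{F^{-1}(1-\theta)},\qquad T_\sigma^*\to\frac{L}{\sqrt{\theta a_2^2+(1-\theta)a_0^2}},$$

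*and these limits differ for all but finitely many $\theta$.*

*Proof.* Let $L_-$ and $L_+$ be the smallest and largest distances to the door in the support of $m_0$. Put $\Lambda(T)=\int F(|x_0|/T)\,m_0(dx_0)$, and define $\Lambda^*$ in the same way from $F^*$. Both functions are continuous and nonincreasing, equal to $1$ for $T\le L_-/a_0$ and to $0$ for $T\ge L_+/a_2$.

The left-hand side of Eq. (3) is continuous in $T$, and converges to $\Lambda$, or to $\Lambda^*$, uniformly in $T>0$. For $T\ge L_-/2a_0$ this follows from Theorem 3 and Appendix B. For smaller $T$, the probability of being on time is at most that of arriving before $L_-/2a_0$ with the constant drift $a_0$, which tends to zero. Solutions therefore exist for small $\sigma$, and they approach the roots of $\Lambda=1-\theta$, respectively $\Lambda^*=1-\theta$. Statement (ii) follows.

On the interval $I=[L_+/(a_2+\eta),\,L_+/a_2)$, the functions $\Lambda$ and $\Lambda^*$ are strictly decreasing, and $\Lambda>\Lambda^*>0$ by Eq. (33). If $1-\theta$ is smaller than the value of $\Lambda^*$ at the left end of $I$, both roots are unique and lie in $I$. The root for $\Lambda$ is then the larger one. The case of small $\theta$ is the same, on the interval $(L_-/a_0,\,L_-/(a_0-\eta)]$, where $\Lambda<\Lambda^*<1$. ∎

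The dependence on the quorum changes as well. In case (ii), as $\theta\to1$, the true limiting starting time approaches $L/a_2$ linearly in $1-\theta$. With the noiseless drift, Eq. (27) gives

$$\frac{L}{a_2}-\lim_{\sigma\to0}T_\sigma\sim\frac{L}{a_2^2}\Big(\frac{1-\theta}{C_2}\Big)^{1/\nu},\qquad \frac1\nu\simeq2.89.$$

## V. Conclusion

For the noiseless drift of the seminar problem, diffraction at the edges of the fan is described by a harmonic oscillator with a step. Its spectrum gives the Green function on the grazing rays, the rate of the weak noise limit, and all the exponents in the expansion of the limiting quorum law at the edges. We have not found closed forms for $F$ or for the constants $C_i$.

The law $F$ is not the one produced by the game, and Eq. (18) shows where the difference comes from. For the optimal drift, the viscous term of Eq. (2) cancels the integral of $\partial_xa$ exactly. For the noiseless drift this integral remains, and it weights each path by the logarithmic time that it spends in the fan. A ray theory of this game must therefore keep noise corrections in the Hamilton-Jacobi-Bellman equation, even to obtain the starting time at leading order.

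## Appendix A: The edge profile

For $0<\nu<1$ and $z\ge0$, set

$$\Phi(z)=\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty\big(1-e^{-zw-w^2/2}\big)\,w^{-1-\nu}\,dw. \tag{A1}$$

Integration by parts gives $\Phi''-z\Phi'+\nu\Phi=0$. By [13, Eq. 12.5.1], $\Phi'=\nu e^{z^2/4}D_{\nu-1}$, and the differential equation then gives $\Phi=e^{z^2/4}D_\nu$. Evaluating the integrals at $z=0$, we find

$$\frac{\Phi'(0)}{\Phi(0)}=\frac{\nu\,\Gamma(\frac{1-\nu}2)}{\sqrt2\,\Gamma(1-\frac\nu2)}.$$

Eq. (6) thus says that $\Phi'(0)=\sqrt\nu\,\Phi(0)$. It can also be written $\sqrt\nu\int_0^\pi(\sin w)^{-\nu}dw=\sqrt{2\pi}$. The left-hand side increases from $0$ to $\infty$ on $(0,1)$, so the root is unique.

For $z=-w\le0$, the definition (14) and the equation for $\Phi$ give

$$f(z)=\nu^{-1/2}e^{-w^2/2}\Phi'(w),\qquad f'(z)=\nu^{1/2}e^{-w^2/2}\Phi(w),\qquad f''=wf'-\nu f.$$

By Eq. (6), both $f$ and $f'$ are continuous at $0$. Hence $f$ is a positive, increasing, $C^2$ solution of the equation in (21). By Eq. (20), $e^{-z|z|/4}f$ is a positive square-integrable eigenfunction of $H$ with eigenvalue $\nu$. It is therefore proportional to $\psi_0$, and $\nu_0=\nu$.

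Removing the term $w^2/2$ from Eq. (A1) gives $z^\nu$, so that

$$\Phi(z)-z^\nu=\frac{\nu}{\Gamma(1-\nu)}\int_0^\infty e^{-zw}\big(1-e^{-w^2/2}\big)w^{-1-\nu}dw.$$

This is positive and decreasing. Since $f$ is positive and increasing on $z\le0$, the second relation in (21) follows.

Finally, $b(z)=\Phi'(z)/\Phi(z)$ for $z\ge0$, and $b(-w)=-\Phi''(w)/\Phi'(w)$ for $w\ge0$. The first ratio is positive and decreasing because $\Phi$ is increasing and concave. The second is positive and decreasing because $\Phi'$, the Laplace transform of a positive function, is decreasing and log-convex. Both equal $\sqrt\nu$ at the origin. Hence $0<b\le\sqrt\nu<1$.

## Appendix B: The optimal drift

We rederive Eq. (5), with the uniformity needed in Section IV. By the Cole-Hopf solution [2, Eqs. (26) and (39)], the density of the optimal arrival time is the free first passage density multiplied by $e^{-c(t)/\sigma^2}$ and normalised. With $t=T(1+w)$, $\tau=\sigma^2/T$ and $v=|x_0|/T$, it is proportional to

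$$(1+w)^{-3/2}\exp\Big[-\frac1{2\tau}\Big((a_\pm^2-v^2)\,w+\frac{v^2w^2}{1+w}\Big)\Big],\qquad w>-1,$$

where $a_\pm=a_0$ for $w>0$ and $a_\pm=a_2$ for $w<0$.

For $a_2<v<a_0$, Laplace's method shows that the masses of $\{w>0\}$ and $\{w<0\}$ are asymptotic to $2\tau/(a_0^2-v^2)$ and $2\tau/(v^2-a_2^2)$. This gives Eq. (5) in the open fan. The family has a monotone likelihood ratio in $v$, so $\rho_\sigma^*$ is nondecreasing in $v$. Since $F^*$ is continuous and goes from $0$ to $1$ across the fan, the convergence as $\tau\to0$ is uniform in $v>0$.

For $v=a_i$, one of the two masses is instead asymptotic to $\sqrt{\pi\tau/2}/a_i$. The probability of the exceptional outcome is then asymptotic to $a_i\sqrt{8\tau/\pi}/(a_0^2-a_2^2)$, which is of order $\sigma$.

Lastly, $c(t)-a_0^2t/2$ is nonincreasing. The optimal arrival time therefore has a nondecreasing likelihood ratio with respect to the arrival time for the constant drift $a_0$, and is stochastically larger.

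## References

[1] O. Guéant, J.-M. Lasry and P.-L. Lions, *Mean field games and applications*, in Paris-Princeton Lectures on Mathematical Finance 2010 (Springer, 2011).

[2] I. Swiecicki, T. Gobron and D. Ullmo, *"Phase diagram" of a mean field game*, Physica A **442**, 467 (2016). Equation numbers refer to arXiv:1503.01591.

[3] T. Bonnemain and D. Ullmo, *Mean Field Games in the weak noise limit: A WKB approach to the Fokker-Planck equation*, arXiv:1804.03090.

[4] R. S. Maier and D. L. Stein, *A scaling theory of bifurcations in the symmetric weak-noise escape problem*, J. Stat. Phys. **83**, 291 (1996).

[5] Y. Chen, A. Baule, H. Touchette and W. Just, *Weak-noise limit of a piecewise-smooth stochastic differential equation*, Phys. Rev. E **88**, 052103 (2013).

[6] L. Breiman, *First exit times from a square root boundary*, Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 2, 9 (1967).

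[7] M. Gradinaru and Y. Offret, *Existence and asymptotic behaviour of some time-inhomogeneous diffusions*, arXiv:0911.3534.

[8] Y. Nasuda and N. Sawado, *Harmonic oscillator with a step and its isospectral properties*, arXiv:2307.14251.

[9] N. V. Krylov, *Controlled Diffusion Processes* (Springer, 1980).

[10] A. Friedman, *Partial Differential Equations of Parabolic Type* (Prentice-Hall, 1964).

[11] R. Bafico and P. Baldi, *Small random perturbations of Peano phenomena*, Stochastics **6**, 279 (1982).

[12] P. A. Ferrari and C. Kipnis, *Second class particles in the rarefaction fan*, Ann. Inst. H. Poincaré Probab. Statist. **31**, 143 (1995).

[13] *NIST Digital Library of Mathematical Functions*, Chapter 12.
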